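# Rational Proofs with Sublogarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rational proof, a weak client pays powerful provers by a rule that makes the correct answer the most profitable one. Known protocols for logarithmic-time clients exchange $O(\log n)$ bits, enough to name an input position or report a count. We ask what can be done with fewer, when message lengths are fixed in advance and both directions are charged.

We characterize multi-prover rational proofs with verification time $O(T)$ and communication $O(C)$ for $\log T\le C\le T$. In particular, two provers need only $O(\log\log n)$ bits for uniform $\mathsf{ACC}^0$ with a polylogarithmic-time verifier, and $O(\log n)$ bits for the polynomial hierarchy with a polynomial-time verifier. With a logarithmic-time verifier and any number of rounds, parity costs $2\log\log n\pm O(1)$ bits with two or more provers and $\Theta(\log n)$ bits with one.

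Finally, such savings can force a weak utility gap. For verifiers that read at most $n^{1/4}$ input bits, an explicit language takes $O(\log\log n)$ bits at some gap $n^{O(\log n)}$, but at least $(1/2-o(1))\log n$ bits at every gap $n^{o(\log n)}$.

## 1 Introduction

A client who outsources a computation can use the payment to enforce correctness. The *rational proofs* of Azar and Micali [2] formalize this idea. A verifier interacts with one or more provers and then pays them, and every strategy that maximizes the expected payment must report the right answer.

Rational proofs can be very cheap. With $O(\log n)$ time and communication, one prover suffices for uniform $\mathsf{TC}^0$ [3, 13]. Chen, McCauley and Singh [8] showed that two provers reach exactly $\mathsf{P}_{||}^{\mathsf{NP}}$ at the same cost. They also studied constant communication, and concluded that additional provers do not help there.

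This paper is about the range between these two regimes. *What can rational provers establish when the whole conversation is too short to state a count, and at what point does a second prover start to help?*

**Counting without reporting the count.** To elicit a number $a$, a verifier can ask for a report $Y$ and pay $2aY-Y^2$ in expectation. This is the quadratic scoring rule behind [2]. Our starting point is that this payment is quadratic in the *binary digits* of $Y$. The verifier can therefore estimate it from two random digits, provided they come from provers who cannot coordinate. Addressing a digit of a number up to $n$ takes only about $\log\log n$ bits.

**Utility gap.** A protocol has utility gap $\gamma$ if a wrong answer costs the provers more than $1/\gamma$ of a unit budget. We show that a polynomial gap constrains a verifier who reads few input bits: on a large subcube of inputs, it might as well read only constantly many. Our main lower bounds start from this fact.

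### 1.1 Results and Contributions

**A characterization for multiple provers.** Let $\log T\le C\le T$. We show that time $O(T)$ and communication $O(C)$ capture exactly the following computations (Theorem 1). First evaluate $2^{O(C)}$ counts of $O(T)$-time predicates. Then process these counts in polynomial time with $O(T)$ queries to $\mathsf{NP}$. Two provers who each send $O(1)$ bits always suffice. The case $T=C=\log n$ is the characterization in [8]. Other cases give the following.

- **Polylogarithmic time.** All of uniform $\mathsf{ACC}^0$ has two-prover protocols with $O(\log\log n)$ bits.
- **Polynomial time.** With $O(\log n)$ bits and constantly many rounds, one prover gives exactly $\mathsf{PP}$. Two provers give exactly $\mathsf{P}^{\mathsf{NP}}$ applied to the input and one $\#\mathsf P$ value. This class contains $\mathsf{PH}$ and $\oplus\mathsf P$.

**An exponential advantage for the second prover.** For logarithmic-time verifiers, we determine the multi-prover communication cost of parity up to an additive constant: it is $2\log\log n\pm O(1)$. One prover needs $\Omega(\log n)$ bits in any number of rounds (Theorem 2). Both lower bounds are unconditional. They hold for every verifier that reads at most $n^{1-\varepsilon}$ input bits and has a polynomial utility gap.

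**Communication versus utility gap.** Consider verifiers that read at most $n^{1/4}$ input bits. At gap $n^{o(\log n)}$, deciding whether a $\sqrt n\times\sqrt n$ matrix has an all-ones row takes $(1/2-o(1))\log n$ bits with any number of provers. Thus naming the row is essentially optimal. A second language obeys the same lower bound, but its cost falls to $O(\log\log n)$ at gap $n^{O(\log n)}$ (Theorem 3).

**A correction.** Theorem 1 of [8] states that logarithmic time and constant communication give all of uniform $\mathsf{TC}^0$. That inclusion is derived from single-prover protocols that use $O(\log n)$ bits, and our lower bounds show that it fails, even for parity. Proposition 1 identifies the correct class. It confirms the conclusion of [8] that extra provers do not help at constant communication.

### 1.2 Additional Related Work

Apart from [8], the closest work is by Musatov and Potapov [18], who study a single message from a single prover. They show that $O(\log n)$ bits and polynomial time give exactly $\mathsf{PP}$. They also show that parity requires a message almost as long as the count, if the verifier only sees a number of independent samples polynomial in the length of the count. Their bound has a better constant than ours and assumes nothing about the gap. Ours allows interaction and arbitrary adaptive access to the input.

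Cooperative multi-prover rational proofs were introduced in [7], and non-cooperative ones in [9]. Azar et al. [25] recently combined payments and interaction for approximate counting, with the aim of minimizing input queries.

Our protocols use the consistency test of Fortnow, Rompel and Sipser [12] and Krentel's encoding of oracle answers [16]. Section 5 adapts the circuit lower-bound method of Håstad and Goldmann [14] and Razborov and Wigderson [22]. Restrictions and noise sensitivity are established tools against threshold circuits (see, e.g., [10]). In Section 4 we apply them to game trees of unbounded depth, where we can afford to lose only a constant factor per level.

## 2 Preliminaries

We use the model of [7, 8]. Logarithms are binary, $[E]$ is the indicator of $E$, and $L(x)=[x\in L]$.

The verifier $V$ is a multitape machine with private coins. It receives $n=|x|$ in binary and has random access to $x$. It talks privately with computationally unbounded provers, who agree on a strategy profile $s$ beforehand but cannot communicate afterwards. The first bit sent is a prover's *answer bit* $c$. At the end, $V$ writes a payment in $[0,1]$ in binary, and $u(s;x)$ denotes its expectation.

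The protocol is a *rational proof* for $L$ if every profile maximizing $u(s;x)$ has $c=L(x)$. It has *utility gap* $\gamma\ge1$ if every profile with $c\ne L(x)$ falls short of the maximum by more than $1/\gamma$. We often describe payments as integers, to be shifted and divided by a power of two.

### 2.1 Costs of a Protocol

We write $T\ge\log n$ for the verifier's running time and $Q$ for the maximum number of input bits it reads. As in [8], the *communication* $C$ is the total number of bits sent in both directions.

The *schedule*, which gives the sender and receiver of each bit, depends only on $n$. Without this convention, silence would be a free channel. Every prover appears in the schedule, and its entries are computable in time $O(T)$. The verifier reads all messages, so $C\le T$. Resource bounds that define classes are assumed computable from $n$ in time $O(T)$.

Let $\mathsf{MRIP}\langle T,C\rangle$ be the class of languages with rational proofs of time $O(T)$ and communication $O(C)$, with any number of provers and rounds. Let $\mathsf{RIP}\langle T,C\rangle$ be its one-prover version.

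In time $T$, all expected payments are multiples of $2^{-2T}$. Hence the gap is $2^{O(T)}$, which is polynomial for logarithmic-time verifiers.

### 2.2 Transcript Weights

Fix coins $r$ and a transcript $\tau\in\{0,1\}^C$. Run $V$ with coins $r$, supplying the provers' bits from $\tau$. Let $f_{r,\tau}(x)$ be the payment if all bits sent by $V$ agree with $\tau$, and $0$ otherwise. This function is computed by a decision tree of depth at most $Q$.

The *weight* of $\tau$ is $w_\tau(x)=\mathbf E_r f_{r,\tau}(x)$. Write $\tau\sim s$ if the provers' bits in $\tau$ follow $s$. Since $r$ and $s$ determine a unique transcript,

$$u(s;x)=\sum_{\tau\sim s}w_\tau(x).\tag{1}$$

## 3 Short Conversations with Multiple Provers

**Constant communication.** Call a language a *majority language* if it has the form $\{x:\Pr_r[D(x,r)=1]>1/2\}$ for an $O(\log n)$-time predicate $D$.

**Proposition 1.** *Both $\mathsf{MRIP}\langle\log n,1\rangle$ and $\mathsf{RIP}\langle\log n,1\rangle$ equal the class of finite Boolean combinations of majority languages.*

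*Proof.* With constant communication there are finitely many schedules, and finitely many profiles for each. Testing which schedule is in force takes deterministic logarithmic time. For two profiles $s,s'$, a logarithmic-time predicate can accept with probability $(1+u(s;x)-u(s';x))/2$. So each schedule test and each comparison $u(s;x)>u(s';x)$ is a majority language. Together they determine $L(x)$.

Conversely, let $L$ be a Boolean combination of majority languages with predicates $D_1,\dots,D_k$, each using $t\ge1$ coins. Multiply their acceptance probabilities by $1-2^{-t-1}$. This removes ties and preserves the languages. A single prover sends $c$ and claimed truth values $b_1,\dots,b_k$. The payment is $0$ if these values do not yield $c$, and $1+\sum_j[b_j=D_j(x,r)]$ otherwise. The true values are the unique optimum. ∎

**Communication above $\log T$.** With more bits, the verifier can address the digits of a count.

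**Definition 1.** A *$(T,C)$-sketch* consists of integers $\ell=O(C)$ and $t=O(T)$ with $t<2^\ell$, and a predicate $D$, all computable in time $O(T)$. For $i\in\{0,1\}^\ell$, put

$$a_i(x)=\#\{r\in\{0,1\}^t:D(x,i,r)=1\}.$$

The sketch $S(x)$ is the list of these counts, each written with $2^\ell$ binary digits.

Any bit computable in time $O(T)$ can be included in a sketch as a count of $0$ or $1$.

**Theorem 1.** *For $\log T\le C\le T$, the following are equivalent.*

*(a) $L\in\mathsf{MRIP}\langle T,C\rangle$.*

*(b) There are a $(T,C)$-sketch $S$ and a polynomial-time oracle machine $M$ that computes $L(x)$ from $S(x)$ with $O(T)$ adaptive queries to $\mathrm{SAT}$.*

*(c) $L$ has a two-prover rational proof with time $O(T)$ in which, after the answer bit, each prover gets one question of $O(C)$ bits and returns $O(1)$ bits.*

We first show that two provers can be made to optimize any sum of local terms.

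**Lemma 1.** *Let $k$ be a constant, let $y$ range over strings of length $2^{O(C)}$, and let*

$$\Phi_x(y)=\sum_{e\in\{0,1\}^m}\mathbf E_r\,\varphi\bigl(x,e,r,y|_{I(e)}\bigr).$$

*Here $m=O(C)$, $|r|=O(T)$, $I(e)$ is a $k$-tuple of positions, and $\varphi$ is integer-valued. Suppose that for some position $o$, every maximizer of $\Phi_x$ has $y_o=L(x)$. If $I$, $\varphi$, $o$ and the lengths are computable in time $O(T)$, then (c) holds.*

*Proof.* We may assume that $k$ is a power of two. Let $K=2^{O(T)}$ be a power of two bounding $|\varphi|$. The protocol is in Figure 1.

> 1. $P_1$ sends the answer bit $c$.
> 2. $V$ picks $e$, $r$ and $j\in\{1,\dots,k\}$ uniformly. It sends the position $I(e)_j$ to $P_1$ and sends $e$ to $P_2$.
> 3. $P_1$ returns a bit $b$, and $P_2$ returns $\beta\in\{0,1\}^k$. If $I(e)_j=o$, then $V$ replaces $b$ by $c$.
> 4. $V$ pays $\varphi(x,e,r,\beta)-4kK\,[\beta_j\ne b]$.
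>
> **Figure 1.** Optimizing a sum of local terms.

A strategy of $P_1$ amounts to a string $y$ with $y_o=c$. On question $e$, any reply other than $y|_{I(e)}$ gains at most $2K$ from $\varphi$ and incurs an expected fine of at least $4K$. So $P_2$ does best by following $y$, and the expected payment is then $2^{-m}\Phi_x(y)$. Every optimal profile therefore maximizes $\Phi_x$ and has $c=L(x)$. ∎

*Proof of Theorem 1.* Clearly (c) implies (a).

*(a) implies (b).* Let $T'$ and $C'$ be the protocol's time and communication. Then

$$2^{2T'}w_\tau(x)=\#\bigl\{(r,r')\in\{0,1\}^{T'}\times\{0,1\}^{T'}:r'<2^{T'}f_{r,\tau}(x)\bigr\}.$$

Let the sketch list these counts, together with $C'$ and the schedule. A profile has a description of at most $2^{C'}$ bits. By (1), the existence of a profile earning at least a given amount is an $\mathsf{NP}$ question about the sketch. Binary search finds the optimum with $O(T)$ queries. One more query decides whether it is attained with $c=1$.

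*(b) implies (c).* Let $q=O(T)$ bound the number of queries on true sketches, and clock $M$ so that it always runs in polynomial time.

Define a nondeterministic one-tape machine $M'$ that simulates $M$ and guesses the oracle answers. For each "yes" it also guesses a satisfying assignment, and rejects if the assignment fails. Otherwise it accepts, leaving the decision of $M$ in cell $0$, followed by the guessed answers and then blanks.

Let $y$ encode a tableau of $M'$ whose side is a sufficiently large power of two, of size $2^{O(C)}$. Encode cells so that one *data bit* of each cell indicates the tape symbol $1$. The Cook–Levin construction gives $2^{O(C)}$ constraints, each on $O(1)$ bits, that hold together exactly when $y$ is an accepting tableau on a well-formed input. Here *well-formed* means a list of $2^\ell$ numerals of $2^\ell$ digits, each zero outside its lowest $t+1$ digits. Locating and evaluating a constraint needs only increments and comparisons of $O(C)$-bit numbers. Let $\mathrm{viol}(y)$ be the number of violated constraints.

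Let $y_{i,h}$ be the data bit for digit $h$ of numeral $i$ in the first row. Let $b_0,\dots,b_q$ be the first data bits of the last row. Put

$$Y_i=\sum_{h=0}^{t}2^hy_{i,h},\qquad B(y)=\sum_{h=1}^q2^{q-h}b_h,$$

$$\Phi_x(y)=2^q\Bigl(\sum_i\bigl(2a_i(x)Y_i-Y_i^2\bigr)-\mathrm{viol}(y)\Bigr)+B(y).$$

We have $2a_iY_i-Y_i^2=a_i^2-(Y_i-a_i)^2$ and $0\le B<2^q$. An accepting tableau on $S(x)$ exists. Hence the maximizers of $\Phi_x$ are the accepting tableaux on $S(x)$ with the largest $B$.

In an accepting run, the first wrong guess, if there is one, replaces a "yes" by a "no" among the first $q$ queries. Such a run has smaller $B$ than a run with correct guesses. So every maximizer has $b_0=L(x)$.

Finally, $\Phi_x$ is a sum of terms of four kinds:

$$2^{q+1+h+t}\,y_{i,h}\,\mathbf E_rD(x,i,r),\qquad -2^{q+h+h'}y_{i,h}y_{i,h'},$$

$$-2^q[\text{a given constraint fails}],\qquad 2^{q-h}b_h.$$

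Each involves $O(1)$ bits of $y$ and can be sampled in time $O(T)$. Since $\log T\le C$, the terms can be indexed by $O(C)$ bits, with unused indices contributing zero. Apply Lemma 1, taking $o$ to be the position of $b_0$. ∎

When $T=C=\log n$, a sketch is computable in polynomial time and can contain all of $x$. Theorem 1 then gives $\mathsf P^{\mathsf{NP}[O(\log n)]}$, which equals $\mathsf P_{||}^{\mathsf{NP}}$ [24], in agreement with [8]. We now turn to the other extreme, $C=\log T$.

**Corollary 1.** *Every language in DLOGTIME-uniform $\mathsf{ACC}^0$ has a two-prover rational proof with polylogarithmic time and $O(\log\log n)$ communication.*

*Proof.* We use the uniform version, due to Allender and Gore [1], of the depth reduction of Yao, Beigel and Tarui [6]. It gives a polylogarithmic-time predicate $D$, on strings $r$ of polylogarithmic length, such that $L(x)$ is computable in polylogarithmic time from $n$ and $\#\{r:D(x,r)=1\}$. This is condition (b). ∎

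**Corollary 2.** *Consider polynomial-time verifiers and $O(\log n)$ communication.*

*(a) With two or more provers, and either constantly or arbitrarily many rounds, the languages obtained are exactly the sets $\{x:(x,g(x))\in A\}$ with $g\in\#\mathsf P$ and $A\in\mathsf{P}^{\mathsf{NP}}$. They include $\mathsf{PH}$ and $\oplus\mathsf P$.*

*(b) With one prover and constantly many rounds, the class is $\mathsf{PP}$.*

*Proof.* (a) Read as one integer, a sketch is $\sum_i2^{i2^\ell}a_i(x)$, which is a $\#\mathsf P$ function. Conversely, a sketch can contain $x$ and $g(x)$. Theorem 1 gives the equality. The class contains $\mathsf P^{\#\mathsf P[1]}$, hence $\oplus\mathsf P$ and, by Toda's theorem [23], $\mathsf{PH}$.

(b) Find an optimal strategy by backward induction. Once the prover's later choices are fixed, comparing two messages at a given history compares two explicit sums of transcript weights. This is a $\mathsf{PP}$ question. The polynomially many comparisons for one round can be made in parallel, and $\mathsf{PP}$ is closed under constant-round polynomial-time truth-table reductions [11]. Conversely, $\mathsf{PP}$ has one-bit protocols [2, 18]. ∎

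## 4 One Prover versus Two

Corollary 2 separates one prover from two unless $\mathsf{PH}\cup\oplus\mathsf P\subseteq\mathsf{PP}$. For logarithmic-time verifiers we prove an unconditional separation, with tight bounds on both sides.

**Theorem 2.** *Fix $0<\varepsilon<1$ and $a\ge1$.*

*(a) Parity has a two-prover rational proof with time $O(\log n)$ and communication $2\log\log n+O(1)$.*

*(b) Every one-prover rational proof for parity with $Q\le n^{1-\varepsilon}$ and gap at most $n^a$ has communication $\Omega(\log n)$.*

*(c) Under the same bounds on $Q$ and the gap, any number of provers need $2\log\log n-O(1)$ bits.*

*In (b) and (c), time and rounds are unrestricted, and the constants depend only on $\varepsilon$ and $a$.*

Part (b) is tight, since one prover can report the Hamming weight under the quadratic scoring rule.

*Proof of (a).* Let $m$ be the least power of two with $2^m>n$, and let $\Lambda=2^{2m+1}$. Index the input from $0$ and set $x_t=0$ for $t\ge n$. The protocol in Figure 2 takes time $O(m)$ and uses $2\log m+3$ bits.

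> 1. $P_1$ sends the answer bit $c$.
> 2. $V$ picks $i,j\in\{0,\dots,m-1\}$ and $t\in\{0,\dots,2^m-1\}$ independently and uniformly. It sends $i$ to $P_1$ and $j$ to $P_2$.
> 3. The provers return bits $y_i$ and $z_j$, respectively.
> 4. $V$ pays
> $$m2^{m+i+1}y_ix_t-m^22^{i+j}y_iz_j-\Lambda m^2[i=j,\ y_i\ne z_j]-\Lambda m[i=0,\ y_i\ne c].$$
>
> **Figure 2.** A two-prover protocol for parity.

Put $Y=\sum_i2^iy_i$, $Z=\sum_j2^jz_j$ and $H=\sum_tx_t$. The expected payment is

$$2HY-YZ-\Lambda\bigl(\#\{i:y_i\ne z_i\}+[y_0\ne c]\bigr).$$

Since $2HY<\Lambda$, this is negative unless $y=z$ and $c=y_0$. In that case it equals $H^2-(Y-H)^2$. So the unique optimum has $Y=H$ and $c=H\bmod 2$. ∎

We prove (b) in three steps. The first makes the transcript weights polynomials of constant degree, using a standard restriction argument for decision trees.

**Lemma 2.** *Consider a protocol with parameters $C,Q,\gamma$, and fix $z\in\{0,1\}^n$. Let $J$ be a random set of input positions with $\Pr[I\subseteq J]\le p^{|I|}$ for every set $I$. Let $X_J$ be the set of inputs that agree with $z$ outside $J$. Suppose that*

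$$2^C(2pQ)^{d+1}\le\frac1{16\gamma}.$$

*Then with probability at least $3/4$ there are functions $\tilde w_\tau$ on $X_J$, each an average of $[0,1]$-valued decision trees of depth at most $d$, such that*

$$\sum_\tau|w_\tau(x)-\tilde w_\tau(x)|\le\frac1{4\gamma}\quad\text{for all }x\in X_J.$$

*Proof.* We may assume that the tree $f_{r,\tau}$ never repeats a query. Call $(r,\tau)$ *bad* if this tree, restricted to $X_J$, has depth greater than $d$. Some path then makes $d+1$ queries in $J$.

Describe such a path by the steps at which its first $d+1$ queries in $J$ occur, and by the answers to the first $d$ of them. There are at most $(2Q)^{d+1}$ descriptions. All other queries along the way are answered by $z$. So each valid description determines $d+1$ distinct positions without reference to $J$, and all of them must lie in $J$. Hence $(r,\tau)$ is bad with probability at most $(2pQ)^{d+1}$.

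By Markov's inequality, with probability at least $3/4$ we have $\sum_\tau\Pr_r[(r,\tau)\text{ is bad}]\le1/(4\gamma)$. Replace the bad trees by zero. ∎

The second step controls the effect of one decision by the prover. Define a random chain of subcubes $\rho_0\supseteq\rho_1\supseteq\cdots$ with $\rho_0=\{0,1\}^m$. At each step, every free coordinate is independently fixed, with probability $1/2$, to a uniform bit. For a function $F$ from the cube to any finite set, let

$$\nu_t(F)=\Pr[F(x)\ne F(y)],\qquad \|F\|=\sup_{t\ge0}2^{t/4}\nu_t(F),$$

where $x$ and $y$ are independent uniform points of $\rho_t$. Thus $\nu_t$ is the noise sensitivity at flip probability $2^{-t-1}$. A union bound gives $\|(F,F')\|\le\|F\|+\|F'\|$.

A *degree-$d$ threshold function* has the form $[P(x)>0]$ for a real polynomial $P$ of degree at most $d$. Kane [15, Corollary 3] showed that its noise sensitivity at flip probability $\delta<1/2$ is at most $\sqrt\delta\,(\log(1/\delta))^{O(d\log d)}2^{O(d^2\log d)}$. Hence there is a constant $K=K(d)$ such that every such function $g$ satisfies

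$$\nu_t(g)\le K2^{-t/3}\quad\text{for all }t\ge0.\tag{2}$$

The comparison that a prover makes depends on all of its later choices, so a union bound over the possible comparisons is too costly. The following bound does not depend on how many there are.

**Lemma 3.** *For each $d$ there is a constant $A\ge1$ with the following property. Let $F:\{0,1\}^m\to\Sigma$, and let $g_\sigma$ be a degree-$d$ threshold function for each $\sigma\in\Sigma$. Then $G(x)=(F(x),g_{F(x)}(x))$ satisfies $\|G\|\le A(\|F\|+1)$.*

*Proof.* Sample $\rho_0,\dots,\rho_t$. Given this chain, independently pick uniform points $z_j\in\rho_j$ for $0\le j\le t$, and $x,y\in\rho_t$. Put $\sigma_j=F(z_j)$.

Except with probability at most $2\nu_t(F)$, we have $F(x)=F(y)=\sigma_t$. Suppose this holds and $G(x)\ne G(y)$. Let $j$ be the least index with $\sigma_j=\sigma_t$. Then both of the following hold:

1. $j=0$ or $\sigma_j\ne\sigma_{j-1}$;
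2. $g_{\sigma_j}(x)\ne g_{\sigma_j}(y)$.

We bound the probability of these two events for each fixed $j$. Let $j\ge1$. Given $\rho_{j-1}$, the points $z_{j-1}$ and $z_j$ are independent and uniform in $\rho_{j-1}$. So the first event has probability $\nu_{j-1}(F)$.

Now let $j\ge0$ and condition on $\rho_0,\dots,\rho_j$ and $z_0,\dots,z_j$. This decides the first event and fixes $g_{\sigma_j}$, whose restriction to $\rho_j$ is a degree-$d$ threshold function. The pair $(x,y)$ arises from $t-j$ further steps of the chain. By (2), the second event has conditional probability at most $K2^{-(t-j)/3}$.

Summing over $j$,

$$\nu_t(G)\le2\nu_t(F)+K2^{-t/3}+K\sum_{j=1}^t\nu_{j-1}(F)\,2^{-(t-j)/3}.$$

Substituting $\nu_i(F)\le2^{-i/4}\|F\|$ gives

$$2^{t/4}\nu_t(G)\le K+\Bigl(2+2^{1/4}K\sum_{i\ge0}2^{-i/12}\Bigr)\|F\|.$$

The series converges, which proves the lemma. ∎

The third step applies this bound throughout the game tree. In a one-prover protocol, assign a value $U_v(x)$ to each transcript prefix $v$. A full transcript gets its weight. Otherwise, put

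$$U_v=\begin{cases}U_{v0}+U_{v1}&\text{if the verifier sends the next bit},\\ \max(U_{v0},U_{v1})&\text{if the prover does.}\end{cases}\tag{3}$$

A single prover sees the entire prefix, so its choices in different subtrees are independent. By (1), the best payment available with answer bit $c$ is $U_c(x)$. This holds even though the verifier's coins are private.

**Lemma 4.** *Suppose the leaves in (3) are polynomials of degree at most $d$ on $\{0,1\}^m$, and $[U_1(x)>U_0(x)]$ is the parity of $x$. Then $(2A)^C\ge\frac14(m/2)^{1/4}$.*

*Proof.* Let $F_v(x)$ list the bits $[U_{v'1}(x)>U_{v'0}(x)]$ for all prover nodes $v'$ in the subtree of $v$. At a leaf, $\|F_v\|=0$. At a verifier node, $F_v=(F_{v0},F_{v1})$.

At a prover node, the value $\sigma$ of $(F_{v0},F_{v1})$ determines which leaves are summed in $U_{v0}$ and $U_{v1}$. The additional bit of $F_v$ is therefore $g_\sigma(x)$ for a degree-$d$ threshold function $g_\sigma$, and Lemma 3 applies. In both cases,

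$$\|F_v\|\le A\bigl(\|F_{v0}\|+\|F_{v1}\|+1\bigr).$$

By induction, $\|F_v\|+1\le(2A)^h$ at height $h$.

At the root, one bit of $F_v$ is parity. For $t=\lfloor\log m\rfloor$,

$$\nu_t(\mathrm{parity})=\tfrac12\bigl(1-(1-2^{-t})^m\bigr)>\tfrac14.$$

So the root has $\|F_v\|\ge\frac14(m/2)^{1/4}$. ∎

*Proof of Theorem 2(b).* Assume $C\le\log n$. Let $z=0^n$, and put each position in $J$ independently with probability $p=n^{\varepsilon/2-1}$. Take $d=\lceil2(a+2)/\varepsilon\rceil$. For large $n$, the hypothesis of Lemma 2 holds, and $|J|\ge n^{\varepsilon/2}/2$ with probability $1-o(1)$. Fix such a $J$ that also satisfies the conclusion of the lemma.

The weights $\tilde w_\tau$ are polynomials of degree at most $d$. Using them in (1) changes every payment by at most $1/(4\gamma)$, so the correct answer remains strictly better. Lemma 4 with $m=|J|$ gives $C\ge\alpha\log n$ for large $n$, where $\alpha=\alpha(\varepsilon,a)>0$. ∎

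*Proof of Theorem 2(c).* Assume $C\le2\log\log n$. Let $C_1\ge C_2\ge\cdots\ge1$ be the numbers of bits exchanged with the individual provers. A strategy of prover $i$ is a table of at most $2^{C_i}-1$ bits.

We simulate the protocol with one prover in two ways. In the first, the prover sends $c$ and all the tables. In the second, it sends $c$ and all tables except the first, and then plays the first prover interactively. In both, the verifier uses $c$ as the answer bit of the simulated run. Neither simulation changes $Q$ or the gap. Part (b) gives

$$\alpha\log n\le1+\sum_i(2^{C_i}-1)\le1+\frac{C}{C_1}2^{C_1},\tag{4}$$

$$\alpha\log n\le1+C_1+\sum_{i\ge2}(2^{C_i}-1)\le C_1+2^{C-C_1}.\tag{5}$$

In (4) we used that $(2^t-1)/t$ is increasing, and in (5) that $2^t-1$ is superadditive.

For large $n$, (4) implies $C_1\ge\frac12\log\log n$. Hence $C/C_1\le4$, and a second use of (4) gives $C_1\ge\log\log n-O(1)$. Inequality (5) gives $C-C_1\ge\log\log n-O(1)$. Adding the two bounds proves the claim. ∎

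**Arbitrary utility gap.** A weaker one-prover bound holds with no assumption on the gap. It uses the rational approximation method of [5, 20], and shows that the separation remains exponential for polylogarithmic-time verifiers.

**Proposition 2.** *Every one-prover rational proof for parity with time $T$ has communication $\Omega(\log n/\log T)$.*

*Proof.* By Newman's theorem [19], for $k\ge5$ some rational function of degree at most $k$ approximates $|z|$ on $[-1,1]$ within $3e^{-\sqrt k}$. So degree $k=O(T^2)$ achieves error $2^{-4T}$ on $[-2,2]$.

Substitute this approximation into $\max(U,U')=(U+U'+|U-U'|)/2$ throughout (3). The true values lie in $[0,1]$, and by induction the error at height $h$ is at most $(2^h-1)2^{-4T}$. The leaves have degree at most $T$, and each level multiplies the degree by at most $2k+2$.

We obtain a rational function of degree $T^{O(C)}$ within $2^{-3T}$ of $U_1-U_0$. Since $|U_1-U_0|\ge2^{-2T}$, the product of its numerator and denominator sign-represents parity. This requires degree $n$ [17], so $T^{O(C)}\ge n$. ∎

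## 5 Relationship Between Communication and Utility Gap

The protocols of Corollary 1 are only guaranteed a quasi-polynomial utility gap. We now show that a superpolynomial gap is unavoidable for them.

Let $n$ be large, let $W=2^{\lfloor(\log n)/2\rfloor}$, and let $b$ be the least power of two with $b\ge\log n$. Let $N\le W$ be a power of two computable in time $O(\log n)$. View the first $NW$ input bits as $N$ rows, each divided into $b$ equal blocks. Write $x_{i,j,h}$ for bit $h$ of block $j$ in row $i$. Define

$$\mathrm{ROW}_N(x)=\bigvee_i\bigwedge_j\bigwedge_hx_{i,j,h},\qquad \mathrm{RW}_N(x)=\bigoplus_i\bigwedge_j\bigoplus_hx_{i,j,h}.$$

The first asks for an all-ones row. The second is the function of Razborov and Wigderson [22].

**Theorem 3.** *Every rational proof for $\mathrm{ROW}_N$ or $\mathrm{RW}_N$ with $Q\le n^{1/4}$ and utility gap $\gamma$, with any number of provers and rounds, has*

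$$C\ge\log N-\log\log n-O\Bigl(1+\frac{\log\gamma}{\log n}\Bigr).$$

*On the other hand:*

*(a) $\mathrm{ROW}_N$ has a one-message protocol with time $O(\log n)$ and $\log N+1$ bits.*

*(b) $\mathrm{RW}_N$ has a two-prover protocol with time $O(\log^2n)$, gap $n^{O(\log n)}$ and $O(\log\log n)$ bits.*

We use two known lower bounds. Suppose $k$ players share an $N\times k$ Boolean matrix $\xi$, where player $j$ sees every column except the $j$th, and they communicate by broadcast. Deterministically computing $\bigvee_i\bigwedge_j\xi_{ij}$ takes $\Omega(N/4^k)$ bits [21]. So does computing $\bigoplus_i\bigwedge_j\xi_{ij}$ [4].

*Proof.* For the lower bound, assume $C\le\log n$ and put

$$k=\Bigl\lceil\frac{5\log(16\gamma n)}{\log n}\Bigr\rceil=O\Bigl(1+\frac{\log\gamma}{\log n}\Bigr).$$

If $k>b$, the claim is vacuous. Otherwise, form $J$ by choosing one position independently and uniformly from each of the first $k$ blocks of every row.

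For $\mathrm{ROW}_N$, let $z$ be all ones. For $\mathrm{RW}_N$, let $z$ be zero on the first $k$ blocks of each row and have a single one in each remaining block. For every $J$, the restriction of the function to $X_J$ is the corresponding $k$-player problem.

Lemma 2 applies with $p=b/W$ and $d=k-1$. Indeed, $2pQ\le n^{-1/5}$ for large $n$, so

$$2^C(2pQ)^k\le n^{1-k/5}\le\frac1{16\gamma}.$$

Fix $J$ and the weights $\tilde w_\tau$ given by the lemma.

A decision tree is the sum, over its leaves, of the leaf's value times the indicator of reaching it. At depth at most $k-1$, each indicator misses some column, so some player can evaluate it. Assign each leaf to such a player. This writes $\tilde w_\tau=\sum_{j=1}^k\tilde w_{\tau,j}$, where $\tilde w_{\tau,j}(x)\in[0,1]$ is known to player $j$.

Each player broadcasts its $2^C$ numbers to within $1/(4\gamma k2^C)$, using $O(\log(\gamma n))$ bits per number. By (1), everyone can now estimate every $u(s;x)$ to within $1/(2\gamma)$. Because of the utility gap, a profile with the largest estimate has the correct answer bit. Therefore

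$$k\,2^C\cdot O(\log(\gamma n))\ge\Omega(N/4^k).$$

Since $\log(\gamma n)\le k\log n$, taking logarithms gives $C\ge\log N-\log\log n-O(k)$.

For (a), the prover sends $c$ and a row index. If $c=0$, the payment is $1-1/(2W)$. If $c=1$, the payment is a uniformly random bit of that row. An all-ones row earns $1$, and any other row earns at most $1-1/W$. So the correct answer is strictly best.

For (b), count the tuples $(i,h_1,\dots,h_b)$ with $x_{i,j,h_j}=1$ for all $j$. Their number is $\sum_i\prod_j\sum_hx_{i,j,h}$, whose parity is $\mathrm{RW}_N(x)$. A tuple can be checked in time $O(\log^2n)$. Apply Theorem 1 with $T=\log^2n$ and $C=\log T$. The gap is $2^{O(T)}=n^{O(\log n)}$. ∎

For logarithmic-time verifiers, Theorem 3 determines the cost of $\mathrm{ROW}_N$ to within $\log\log n+O(1)$ bits for every $N$. Taking $N=W$ shows that the $O(\log n)$ communication in the $\mathsf P_{||}^{\mathsf{NP}}$ protocol of [8] cannot be reduced to $o(\log n)$, even for read-once DNF formulas.

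**Remark.** Two cases remain open. Theorem 1 does not cover communication strictly between a constant and $\log T$. We also do not know whether Corollary 2(b) holds for an unbounded number of rounds.
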